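# A Singular Value Decomposition for the $L_1$ Norm in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present a polynomial time analogue of the singular value decomposition for the $L_1$ norm. Given any matrix and any $k$ and $\varepsilon$, our algorithm returns a matrix of rank $O(k^3\log^3k/\varepsilon^2)$ whose entrywise $L_1$ error is at most $1+\varepsilon$ times that of the best matrix of rank $k$. The running time is polynomial in the input size, $k$ and $1/\varepsilon$. To our knowledge, the best earlier factor in polynomial time with rank $\mathrm{poly}(k)$ was about $\sqrt k$, which is also the limit of methods that select columns.

We prove a similar theorem for the $L_1$ error of the worst column. The singular values of this second norm end with the independence coefficient $\Gamma$ of Kleinberg and Sandler, so the theorem answers a question raised by Sandler in his work on unsupervised text classification. Finally, we show that some increase in rank is necessary. Under standard complexity assumptions, no constant factor is achievable at rank exactly $k$ in either norm.

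## 1. INTRODUCTION

A collection of documents can be written as a matrix whose columns are distributions over words. How well can such a collection be described by a few directions, and can these directions be found efficiently? For Euclidean error, the singular value decomposition (SVD) settles both questions, and Latent Semantic Indexing rests on this fact. The natural distance between distributions, however, is $L_1$. In that distance the SVD can be worse than optimal by a factor polynomial in the size of the matrix.

Kleinberg and Sandler [15] showed that inference in a mixture model with topic matrix $W$ is governed by an $L_1$ version of the smallest singular value, the *independence coefficient* $\Gamma(W)$. Sandler [19] turned this into a method for text classification. He closed by asking whether the other singular values, and the decomposition itself, have $L_1$ counterparts.

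The algorithmic core of this question is now known as $L_1$ low rank approximation. Solving it exactly is NP-hard already for rank one [9]. Table 1 lists the guarantees known to us for the entrywise error on arbitrary $n\times m$ matrices.

| Source | Approximation factor | Output rank | Time |
|---|---|---|---|
| [21] | $\mathrm{poly}(k)\log m$ | $k$ | polynomial |
| [6] | $O(k)$ | $O(k\log m)$ | polynomial |
| [17, 23] | $\tilde O(\sqrt k)$ | $\tilde O(k)$ | polynomial |
| [1] | $1+\varepsilon$ | $k$ | $(nm)^{\mathrm{poly}(k/\varepsilon)}$ |
| [17] | $1+\varepsilon$ | $3k$ | $2^{\mathrm{poly}(k/\varepsilon)}+\mathrm{poly}(nm)$ |
| **Theorem 3.6** | $1+\varepsilon$ | $O(k^3\log^3k/\varepsilon^2)$ | **polynomial** |

Table 1: Error relative to the best matrix of rank $k$. The notation $\tilde O$ hides logarithms, including those of the dimensions.

The earlier algorithms either take time exponential in $k$ or lose a factor of about $\sqrt k$ or more. This factor is a real obstacle: there are matrices for which no set of $\mathrm{poly}(k)$ columns spans an approximation within $k^{1/2-\gamma}$ of optimal, for any fixed $\gamma>0$ [21]. Better guarantees in polynomial time were known under assumptions on the noise [5, 22].

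We remove the loss on every input, with an output rank that depends on neither the dictionary size nor the number of documents. We do the same when the error of *every* document has to be small. In both cases a single expansion $A=\sum_i u_iv_i^T$ serves all $k$ and $\varepsilon$ at once, as the SVD does.

We also show that insisting on rank exactly $k$ rules out every constant factor. Constant factor hardness was previously known for related problems, such as $L_p$ error with $1<p<2$ and mixed norms [1, 17].

**Algorithm overview.** We first compute a coarse approximation and subtract it. We then divide each row and each column of the residual by the square root of its $L_1$ mass.

The main observation concerns an optimal low rank approximation of the residual. It never puts more than twice the residual's mass on a row or a column, since otherwise erasing that row or column would improve it. After rescaling it therefore has spectral norm at most 2, and so it has small nuclear norm. We minimize the $L_1$ error over the nuclear norm ball, which is a convex problem, and truncate the solution.

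Section 2 defines the $L_1$ singular values. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 lists open problems.

*Remark 1.* Several ingredients have been used before.

- Combining $L_1$ error with the nuclear norm is the basis of robust PCA [5].
- Nuclear norms weighted by marginals appear in [18], and scaling by marginals is used in [13] to turn spectral bounds into $L_1$ bounds.
- Trading a norm bound for extra rank and additive error appears in [3, 20].
- Applying an additive approximation to the residual of a coarse one is an idea we take from Mahankali and Woodruff [17], whose additive step takes exponential time.

The new point is that weights read from the input always place an optimal solution inside a small convex set, with no incoherence assumption.

## 2. TEXT MODEL AND $L_1$ SINGULAR VALUES

There are $n$ words and $m$ documents, indexed by $w$ and $d$. The input is a real $n\times m$ matrix $A$ with columns $A_d$. In the mixture model of [15, 19], the matrix of term distributions is a product of a topic matrix with $k$ columns and a coefficient matrix, so its rank is at most $k$. We assume nothing about $A$ and compete with all matrices of rank $k$. In particular we compete with every mixture model on $k$ topics.

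We consider the total error and the error of the worst document:
$$\|A\|_{\rm tot}=\sum_d\|A_d\|_1,\qquad \|A\|_{\rm doc}=\max_d\|A_d\|_1 .$$
The second is the operator norm from $L_1$ to $L_1$. A statement about $\|\cdot\|$ without a subscript applies to both.

**DEFINITION 1 ($L_1$ SINGULAR VALUES).** *For $j\ge1$, let $\sigma_j(A)=\min\{\|A-L\|:\operatorname{rank}L<j\}$. We write $\sigma_j^{\rm tot}$ or $\sigma_j^{\rm doc}$ to specify the norm.*

For an operator norm these are the classical approximation numbers. They extend the coefficient $\Gamma(W)=\min_{y\ne0}\|Wy\|_1/\|y\|_1$ in the following sense.

**LEMMA 2.1.** *If $W$ has $k$ columns, then $\sigma_k^{\rm doc}(W)=\Gamma(W)$.*

PROOF. If $\operatorname{rank}L<k$, then $Ly=0$ for some $y$ with $\|y\|_1=1$. Hence $\|W-L\|_{\rm doc}\ge\|Wy\|_1\ge\Gamma(W)$.

Conversely, let $y$ attain $\Gamma(W)$, with $\|y\|_1=1$. The matrix $L=W-(Wy)\operatorname{sign}(y)^T$ satisfies $Ly=0$ and $\|W-L\|_{\rm doc}=\Gamma(W)$. $\square$

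For a subspace $U\subseteq\mathbb R^n$, $\operatorname{dist}(x,U)$ denotes $L_1$ distance, which is computed by a linear program. We let $\operatorname{cost}(U)$ be the sum or the maximum of the numbers $\operatorname{dist}(A_d,U)$, according to the norm. Thus $\sigma_{k+1}(A)$ is the least cost of a subspace of dimension at most $k$.

We write $\|Y\|_F$ for the Frobenius norm and $\|Y\|_*$ for the nuclear norm, the sum of the ordinary singular values. In asymptotic bounds, $\log k$ means $\log(2k)$.

Inputs are rational, and running times include their bit length. If $\operatorname{rank}A\le k$ there is nothing to do. Otherwise $\sigma_{k+1}(A)$ is at least inverse exponential in a polynomial of the input length. It therefore suffices to compute SVDs and square roots to a fixed polynomial precision, keeping low rank matrices in factored form. We treat these operations as exact. Convex programs are solved to a stated additive accuracy by the ellipsoid method [10].

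## 3. ALGORITHM AND ANALYSIS

The algorithm has two stages. The first finds a coarse approximation, and the second approximates its residual up to a small additive error. We begin with the second stage, which contains the main idea and can be used by itself.

### 3.1 Additive approximation of the total error

**ALGORITHM 1 (TOTAL ERROR).**
Input: A matrix $M$, a rank $r\ge1$ and an accuracy $0<\delta\le1$.
Output: A matrix $X$ of rank at most $t=\lceil4r^2/\delta^2\rceil$.
Description:

1. Set aside the zero rows and columns of $M$; the output is zero there. Let $p_w=\sum_d|M_{wd}|$ and $q_d=\sum_w|M_{wd}|$, and put $P=\operatorname{diag}(p)$, $Q=\operatorname{diag}(q)$.
2. Solve the following program to within $\delta\|M\|_{\rm tot}/2$:
$$\min\ \|M-P^{1/2}YQ^{1/2}\|_{\rm tot}\quad\text{subject to}\quad\|Y\|_*\le2r. \tag{1}$$
3. Let $Y_t$ consist of the first $t$ terms of the SVD of $Y$. Return $X=P^{1/2}Y_tQ^{1/2}$.

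**THEOREM 3.1.** *Algorithm 1 runs in polynomial time, and*
$$\|M-X\|_{\rm tot}\le\sigma^{\rm tot}_{r+1}(M)+\delta\|M\|_{\rm tot}.$$

PROOF. Deleting rows and columns does not increase $\sigma_{r+1}$, so assume that all $p_w$ and $q_d$ are positive. Let $L$ be an optimal approximation of $M$ of rank at most $r$.

Replacing a row of $L$ by zero does not increase its rank. Optimality therefore gives $\sum_d|M_{wd}-L_{wd}|\le p_w$ for every $w$. The same argument applies to columns. By the triangle inequality,
$$\sum_d|L_{wd}|\le2p_w,\qquad\sum_w|L_{wd}|\le2q_d. \tag{2}$$

Put $Y^\circ=P^{-1/2}LQ^{-1/2}$. For Euclidean unit vectors $x$ and $y$, Cauchy–Schwarz and (2) give
$$|x^TY^\circ y|\le\Big(\sum_{w,d}|L_{wd}|\frac{x_w^2}{p_w}\Big)^{1/2}\Big(\sum_{w,d}|L_{wd}|\frac{y_d^2}{q_d}\Big)^{1/2}\le2. \tag{3}$$
This is the Schur test. Since $Y^\circ$ has rank at most $r$, it is feasible in (1). So the matrix $Y$ found in step 2 has error at most $\sigma^{\rm tot}_{r+1}(M)+\delta\|M\|_{\rm tot}/2$.

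It remains to bound the effect of truncation. Let $a$ be the sum of the $t$ largest singular values of $Y$, and $b$ the sum of the others. Each of the others is at most $a/t$, and $a+b\le2r$. Thus
$$\|Y-Y_t\|_F^2\le ab/t\le r^2/t. \tag{4}$$
Both $p$ and $q$ sum to $\|M\|_{\rm tot}$. By Cauchy–Schwarz again,
$$\|P^{1/2}(Y-Y_t)Q^{1/2}\|_{\rm tot}\le\Big(\sum_{w,d}p_wq_d\Big)^{1/2}\|Y-Y_t\|_F\le\frac\delta2\|M\|_{\rm tot}.\qquad\square$$

### 3.2 Additive approximation for the worst document

For the worst document norm, the argument for (2) fails: a row of small total mass may be essential to a few documents. We therefore learn the weights of the words. In each round we find the documents that are hardest to fit and give more weight to the words they use.

For a positive vector $p\in\mathbb R^n$ and $\tau>0$, let $\mathcal K(p,\tau)$ be the set of matrices $X$ for which some symmetric $n\times n$ matrix $S$ satisfies
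$$X_dX_d^T\preceq S\ \text{ for all }d,\qquad\sum_w S_{ww}/p_w\le\tau. \tag{5}$$
By Schur complements these are semidefinite constraints on $(X,S)$, and $\mathcal K(p,\tau)$ is compact and convex.

**ALGORITHM 2 (WORST DOCUMENT).**
Input: A matrix $M$ scaled so that $\|M\|_{\rm doc}=1$, a rank $r\ge1$ and an accuracy $0<\delta\le1$.
Output: A matrix $X$ of rank $O(r^3/\delta^4)$.
Description:

1. Put $\eta=\delta/4$, $\tau=4r^2/\eta$, $N=\lceil2r/\eta\rceil$ and $t=\lceil N\tau/\eta^2\rceil$. Let $p^1_w=1/n$ for all $w$.
2. For $h=1,\dots,N$:

   (a) Find $X^h\in\mathcal K(p^h,\tau)$ and a distribution $\lambda^h$ on documents such that
   $$\|M-X^h\|_{\rm doc}\le\eta+\min_{X\in\mathcal K(p^h,\tau)}\sum_d\lambda^h_d\|M_d-X_d\|_1. \tag{6}$$
   (b) Put $g^h_w=\sum_d\lambda_d^h|M_{wd}|$ and $p^{h+1}=p^h+g^h$.
3. Choose the $h$ with the smallest $\|M-X^h\|_{\rm doc}$. Let $S$ be its matrix in (5), and let $P=\operatorname{diag}(p^h)$. Let $\Pi$ be the orthogonal projection onto the top $\min(t,n)$ eigenvectors of $P^{-1/2}SP^{-1/2}$. Return $X=P^{1/2}\Pi P^{-1/2}X^h$.

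A pair satisfying (6) exists by the minimax theorem. It can be found in polynomial time by the usual multiplicative weights method on the documents, with one convex program per iteration. The losses are polynomially bounded, because (5) implies $\|X_d\|_1^2\le\tau\|p\|_1$.

The analysis uses Lewis's theorem [16]: every nonzero subspace of $\mathbb R^n$ has a basis matrix $Z$ whose nonzero rows $z_w$ satisfy $\sum_w z_wz_w^T/\|z_w\|_2=I$.

**THEOREM 3.2.** *Algorithm 2 runs in time polynomial in the input size, $r$ and $1/\delta$, and*
$$\|M-X\|_{\rm doc}\le\sigma^{\rm doc}_{r+1}(M)+\delta\|M\|_{\rm doc}.$$

PROOF. Let $L$ be optimal of rank at most $r$, with error $\sigma\le1$. Its columns have $L_1$ norm at most 2. Apply Lewis's theorem to a nonzero subspace of dimension at most $r$ containing them, and put $\ell_w=\|z_w\|_2$. Taking traces gives $\sum_w\ell_w\le r$.

If $x=Z\beta$, then $\beta=\sum_{w:\ell_w>0}x_wz_w/\ell_w$, so $\|\beta\|_2\le\|x\|_1$. Consequently
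$$L_dL_d^T\preceq4ZZ^T,\qquad|L_{wd}|\le2\ell_w. \tag{7}$$

Let $I_h=\{w:p^h_w\ge\eta\ell_w/r\}$. These sets increase with $h$. Let $D_h$ be the diagonal matrix that keeps the rows in $I_h$ and erases the others. Then $D_hL\in\mathcal K(p^h,\tau)$. Indeed, we may take $S=4D_hZZ^TD_h$, for which
$$\sum_w\frac{S_{ww}}{p_w^h}=\sum_{w\in I_h}\frac{4\ell_w^2}{p^h_w}\le\frac{4r}\eta\sum_w\ell_w\le\tau.$$

Erasing the entry $L_{wd}$ increases its error by at most $\min(|M_{wd}|,|L_{wd}|)$. So (6) and (7) give
$$\|M-X^h\|_{\rm doc}\le\eta+\sigma+\sum_{w\notin I_h}\min(g^h_w,2\ell_w).$$

We split the last sum in two. A word outside $I_{h+1}$ has $g_w^h\le p_w^{h+1}<\eta\ell_w/r$, so these words contribute at most $\eta$. The remaining words lie in $I_{h+1}\setminus I_h$. These $N$ sets are disjoint, so for some $h$ their contribution is at most $2r/N\le\eta$. The index chosen in step 3 therefore satisfies $\|M-X^h\|_{\rm doc}\le\sigma+3\eta$.

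The matrix $P^{-1/2}SP^{-1/2}$ has trace at most $\tau$, so its eigenvalues beyond the first $t$ are at most $\tau/t$. By (5),
$$\|(I-\Pi)P^{-1/2}X^h_d\|_2^2\le\tau/t\quad\text{for every }d.$$
Each $g^h$ has mass at most 1, so $\|p^h\|_1\le N$. Cauchy–Schwarz now gives $\|X_d^h-X_d\|_1\le\sqrt{N\tau/t}\le\eta$. The error of $X$ is at most $\sigma+4\eta=\sigma+\delta$. $\square$

### 3.3 Finding a coarse subspace

Throughout this subsection $\sigma=\sigma_{k+1}(A)>0$. We need a subspace whose dimension and approximation factor depend only on $k$.

For the total error, the results of [17] would suffice if we allowed extra factors of $\log m$. We give a direct construction that avoids them and covers both norms. It combines adaptive sampling [7] with a determinant argument of the kind used for greedy bases in [8].

**ALGORITHM 3 (ADDING DOCUMENTS).**
Input: A subspace $U_0$ and a number $R\ge2$ with $\operatorname{cost}(U_0)\le R\sigma$.
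Output: A subspace $U_N\supseteq U_0$, where $N=\lceil k\log_2R\rceil$.
Description: For $i=1,\dots,N$:

1. If $\operatorname{cost}(U_{i-1})=0$, stop and return $U_{i-1}$.
2. For the total error, draw a document $d$ with probability proportional to $\operatorname{dist}(A_d,U_{i-1})$. For the worst document error, take a $d$ maximizing this distance.
3. Let $U_i$ be the span of $U_{i-1}$ and $A_d$.

**LEMMA 3.3.** *The output has expected cost at most $4\sqrt N\,\sigma$.*

PROOF. Let $F$ be an optimal subspace of dimension at most $k$. Let $b_i$ be the column chosen in round $i$, scaled so that $\operatorname{dist}(b_i,U_{i-1})=1$. Put
$$c_i=\operatorname{cost}(U_{i-1}),\qquad e_i=\operatorname{dist}(b_i,F)+\operatorname{dist}(b_i,U_0)/R,$$
with $c_ie_i=0$ if the algorithm has stopped. Under either selection rule, conditionally on the earlier rounds,
$$\mathbf E[c_ie_i]\le\operatorname{cost}(F)+\operatorname{cost}(U_0)/R\le2\sigma. \tag{8}$$

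Suppose that all $N$ rounds are completed. By duality there are vectors $\phi_i\perp U_{i-1}$ with $\|\phi_i\|_\infty=1$ and $\phi_i^Tb_i=1$. Let $\Phi$ be the matrix with rows $\phi_i^T$. It vanishes on $U_0$ and satisfies $\|\Phi x\|_2\le\sqrt N\|x\|_1$. The matrix with columns $\Phi b_1,\dots,\Phi b_N$ is triangular with unit diagonal.

Let $T$ act as multiplication by $1/R$ on $\Phi F$ and as the identity on its orthogonal complement. Then
$$\det T\ge R^{-k}\ge2^{-N},\qquad\|T\Phi b_i\|_2\le\sqrt N\,e_i.$$
Hadamard's inequality and the arithmetic-geometric mean inequality yield
$$\frac12\le\Big(\prod_i\sqrt N\,e_i\Big)^{1/N}\le\frac1{\sqrt N}\sum_ie_i.$$

The final cost is at most every $c_i$, so it is at most $2N^{-1/2}\sum_ic_ie_i$. This bound also holds if the algorithm stops early. Now take expectations and use (8). $\square$

The dimension added depends only on $\log R$. We can therefore afford a very lossy return to dimension $k$, and then repeat.

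**LEMMA 3.4.** *Given a subspace of dimension $t$ and cost at most $\alpha\sigma$, where $\alpha\ge1$, one can find in polynomial time a subspace of dimension at most $k$ and cost at most $9t^4\alpha\sigma$.*

PROOF. Replace each column of $A$ by a nearest point of the subspace, and call the result $B$. If $\operatorname{rank}B\le k$ we are done, so assume otherwise.

Give the column space of $B$ the $L_1$ norm. Give its row space the $L_1$ norm for the total error, and the $L_\infty$ norm for the worst document error. On each of these two spaces, ellipsoidal rounding [10] finds a Euclidean norm $|\cdot|$ such that the given norm lies between $|\cdot|$ and $2t|\cdot|$.

Let $B=\sum_is_iu_iv_i^T$ be the SVD with respect to these Euclidean norms, and let $B'$ consist of its first $k$ terms. Then $\|B-B'\|\le4t^3s_{k+1}$.

The coordinate functionals of the bases $(u_i)$ and $(v_j)$ have norm at most 1 for the given norms. Extend them, without increasing their norms, to functionals $\phi_i$ on $\mathbb R^n$ and $\psi_j$ on $\mathbb R^m$. Then $|\phi_i^TE\psi_j|\le\|E\|$ for every matrix $E$.

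Let $L$ be an optimal approximation of $A$ of rank at most $k$. For $i,j\le k+1$, the matrix $(\phi_i^TB\psi_j)$ equals $\operatorname{diag}(s_1,\dots,s_{k+1})$, while $(\phi_i^TL\psi_j)$ is singular. Their difference thus has spectral norm at least $s_{k+1}$, and so
$$s_{k+1}\le(k+1)\|B-L\|\le t(\alpha+1)\sigma.$$
Hence $\|A-B'\|\le\alpha\sigma+4t^4(\alpha+1)\sigma\le9t^4\alpha\sigma$. Return the column space of $B'$. $\square$

**LEMMA 3.5.** *In polynomial time, with probability at least $9/10$, one can find a matrix $B_0$ of rank $O(k\log k)$ with $\|A-B_0\|\le\alpha_k\sigma$, where $\alpha_k=O(\sqrt{k\log k})$.*

PROOF. Every matrix $E$ satisfies
$$\|E\|_F\le\|E\|_{\rm tot}\le\sqrt{nm}\,\|E\|_F,\qquad m^{-1/2}\|E\|_F\le\|E\|_{\rm doc}\le\sqrt n\,\|E\|_F.$$
So the ordinary SVD gives a subspace of dimension $k$ with factor $R=2\sqrt{nm}$.

By Markov's inequality, a run of Algorithm 3 has cost at most $8\sqrt N\sigma$ with probability at least $1/2$. We always keep the best of $O(\log(2nm))$ runs. Following it by Lemma 3.4 gives a subspace of dimension at most $k$ with factor $f(R)=C(k\log_2R)^5$, for an absolute constant $C$.

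Repeat this as long as $f(R)\le R/2$, which happens $O(\log(2nm))$ times. At the end $R<2C(k\log_2R)^5$, and therefore $\log R=O(\log k)$. Apply Algorithm 3 once more, and let $B_0$ consist of nearest points in the resulting subspace. A union bound over the rounds gives the stated probability. $\square$

### 3.4 Combining the two stages

**ALGORITHM 4 ($L_1$ LOW RANK APPROXIMATION).**
Input: A matrix $A$, a rank $k\ge1$ and an accuracy $0<\varepsilon\le1$.
Output: A matrix $B$.
Description:

1. If $\operatorname{rank}A\le k$, return $A$. Otherwise compute $B_0$ by Lemma 3.5. If $B_0=A$, return it.
2. Run Algorithm 1 or 2, according to the norm, on $M=A-B_0$ with $r=k+\operatorname{rank}B_0$ and $\delta=\varepsilon/\alpha_k$. Let $X$ be the result, in the original scale.
3. Return $B=B_0+X$.

**THEOREM 3.6 (MAIN THEOREM).** *For every $A$, $k$ and $\varepsilon$, Algorithm 4 runs in time polynomial in the input size, $k$ and $1/\varepsilon$. With probability at least $9/10$,*
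$$\|A-B\|\le(1+\varepsilon)\min_{\operatorname{rank}L\le k}\|A-L\|.$$
*For an absolute constant $C$, the rank of $B$ is at most*
$$\rho(k,\varepsilon)=\begin{cases}C\,k^3\log^3(2k)/\varepsilon^2&\text{for the total error,}\\ C\,k^5\log^5(2k)/\varepsilon^4&\text{for the worst document error.}\end{cases}$$

PROOF. Let $L$ be optimal for $A$. The matrix $L-B_0$ has rank at most $r$, and $M-(L-B_0)=A-L$. Hence $\sigma_{r+1}(M)\le\sigma_{k+1}(A)$. By Theorem 3.1 or 3.2,
$$\|A-B\|=\|M-X\|\le\sigma_{k+1}(A)+\delta\alpha_k\sigma_{k+1}(A)=(1+\varepsilon)\sigma_{k+1}(A).$$
The rank is $O(r^2\alpha_k^2/\varepsilon^2)$ in the first case and $O(r^3\alpha_k^4/\varepsilon^4)$ in the second. Both $r$ and $\alpha_k^2$ are $O(k\log k)$. $\square$

The error of $B$ can be computed, so repetition makes the failure probability exponentially small. We can now assemble one decomposition for all ranks.

**THEOREM 3.7 ($L_1$ DECOMPOSITION).** *Fix either norm. In randomized polynomial time one can compute an expansion $A=\sum_iu_iv_i^T$ that, with high probability, has the following property. For every $k\ge1$ and $0<\varepsilon\le1$, there is a $t=O(\rho\log\rho)$, where $\rho=\rho(k,\varepsilon)$, such that*
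$$\Big\|A-\sum_{i\le t}u_iv_i^T\Big\|\le(1+\varepsilon)\,\sigma_{k+1}(A).$$

PROOF. List the pairs $(2^a,2^{-b})$, with integers $a,b\ge0$, for which $\rho\le\min(n,m)$. Order them so that their values $\rho_1,\rho_2,\dots$ are nondecreasing. Let $B_1,B_2,\dots$ be the outputs of Algorithm 4 on these pairs, with amplified success probability. End the list with $A$ itself, assigned the value $\min(n,m)$.

Expand $B_1$, $B_2-B_1$, $B_3-B_2$ and so on into rank one terms. The $i$-th block needs at most $2\rho_i$ terms, and the partial sum at its end is $B_i$.

For a fixed $a$, the values of $\rho$ grow geometrically in $b$. Only $O(\log\rho_i)$ values of $a$ occur up to position $i$. So the first $i$ blocks have $O(\rho_i\log\rho_i)$ terms.

Given $k$ and $\varepsilon$, round $k$ up and $\varepsilon$ down to powers of two. This changes $\rho$ by a constant factor. Use the block of the rounded pair if it is on the list, and the whole sum otherwise. $\square$

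*Remark 2.* Theorem 3.6 also measures how well mixture models suit a given matrix, a use anticipated in [19]. If the algorithm reports error $e$, it has found a description of rank $\rho(k,\varepsilon)$ with that error. At the same time, with high probability, no mixture model on $k$ topics has error below $e/(1+\varepsilon)$.

### 3.5 Other norms

The method extends to the entrywise norms $\|A\|_p=(\sum_{w,d}|A_{wd}|^p)^{1/p}$. For the coarse stage we use the theorem of Chierichetti et al. [6]: for every $p\ge1$, an $O(k)$-approximation of rank $O(k\log m)$ can be found in randomized polynomial time.

**THEOREM 3.8.** *Fix $1<p<\infty$. In randomized time polynomial in the input size, $k$ and $1/\varepsilon$, one can find a matrix of rank $O_p(k^4\log^2m/\varepsilon^2)$ whose entrywise $L_p$ error is at most $1+\varepsilon$ times that of the best matrix of rank $k$.*

PROOF. By the proof of Theorem 3.6, it suffices to establish the $L_p$ version of Theorem 3.1 with rank $O_p(r^2/\delta^2)$. Scale so that $\|M\|_p=1$, delete zero rows and columns, and let $L$ be optimal of rank at most $r$.

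*Case $p\le2$.* Put $a_w=\sum_d|M_{wd}|^p$ and $b_d=\sum_w|M_{wd}|^p$. Both are probability vectors. Write $L_{wd}=(a_wb_d)^{1/p}K_{wd}$.

Erasing rows, as in (2), shows that $\sum_db_d|K_{wd}|^p\le2^p$. Hence $\sum_db_d|K_{wd}|\le2$, and likewise $\sum_wa_w|K_{wd}|\le2$. As in (3), the matrix with entries $\sqrt{a_wb_d}\,K_{wd}$ has spectral norm at most 2, and so nuclear norm at most $2r$.

We therefore minimize the error over matrices with entries $(a_wb_d)^{1/p-1/2}Y_{wd}$, where $\|Y\|_*\le2r$. For any $Y$, such a matrix has $L_p$ norm at most $\|Y\|_F$ by Jensen's inequality. By (4), truncation to rank $t$ costs at most $r/\sqrt t$.

*Case $p>2$.* Optimality gives $\|L\|_p\le2$. Take an Auerbach basis of the column space of $L$, that is, a basis of unit vectors whose coordinate functionals have norm 1. Let $u_w$ be the $w$-th row of the basis matrix, and $v_d$ the coordinate vector of $L_d$. Then $L_{wd}=\langle u_w,v_d\rangle$ and
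$$\sum_w\|u_w\|_2^p\le r^{p/2},\qquad\sum_d\|v_d\|_2^p\le(4r)^{p/2}.$$
The first bound is the triangle inequality in $L_{p/2}$. The second follows from $\|v_d\|_2\le\sqrt r\|L_d\|_p$.

These constraints are convex in the Gram matrix of the vectors. We minimize the error of $X_{wd}=\langle u_w,v_d\rangle$ subject to them, in unrestricted dimension. For independent standard Gaussian vectors $g_1,\dots,g_t$, put
$$X'_{wd}=\frac1t\sum_i\langle g_i,u_w\rangle\langle g_i,v_d\rangle.$$
This matrix has rank at most $t$. The Marcinkiewicz–Zygmund inequality gives
$$\mathbf E|X'_{wd}-X_{wd}|^p\le\big(C_p\|u_w\|_2\|v_d\|_2/\sqrt t\big)^p.$$
Summing over entries, $\mathbf E\|X'-X\|_p^p\le(2C_pr/\sqrt t)^p$. Markov's inequality completes the proof. $\square$

## 4. LOWER BOUNDS

The ordinary SVD is optimal at rank exactly $k$. We show that an efficiently computable $L_1$ decomposition cannot share this property, even up to a constant factor. We use three known results.

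* It is NP-hard to approximate the maximum cut of a graph within any factor below $17/16$ [11].
* If $\|G\|_{2\to4}=\max_{x\ne0}\|Gx\|_4/\|x\|_2$ can be approximated within some constant in polynomial time, then 3-SAT can be solved in subexponential time [2]. The reduction applies equally to randomized algorithms.
* If $H$ and $F$ are subspaces of a finite dimensional normed space and $\dim H>\dim F$, then some $x\in H$ has $\|x\|=\operatorname{dist}(x,F)=1$. This is the lemma of Krein, Krasnoselskii and Milman; see [14, Lemma IV.2.3].

We also need a weak form of the embedding theorem of Johnson and Schechtman [12].

**LEMMA 4.1.** *Let $p\in\{4/3,2\}$ and $0<\eta\le1$. In randomized time $\mathrm{poly}(h/\eta)$ one can construct a matrix $E$ such that, with probability at least $9/10$,*
$$\|y\|_p\le\|Ey\|_1\le(1+\eta)\|y\|_p\quad\text{for all }y\in\mathbb R^h.$$

PROOF. Let $\theta_1,\dots,\theta_N\in\mathbb R^h$ have independent symmetric $p$-stable entries with mean absolute value 1. Then $\mathbf E|\langle\theta_i,y\rangle|=\|y\|_p$. Symmetrization and contraction give
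$$\mathbf E\sup_{\|y\|_p\le1}\Big|\frac1N\sum_i|\langle\theta_i,y\rangle|-\|y\|_p\Big|\le4\,\mathbf E\Big\|\frac1N\sum_i\theta_i\Big\|_1=4hN^{1/p-1}.$$
Take $N=\lceil(Ch/\eta)^4\rceil$ for a large constant $C$ and apply Markov's inequality. Then rescale the matrix with rows $\theta_i^T/N$ and round its entries. $\square$

### 4.1 The independence coefficient

We obtain a small gap from maximum cut and amplify it by tensor products, as is done for matrix $p$-norms in [4].

**THEOREM 4.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm approximates $\Gamma(W)$ within any constant factor, even when the columns of $W$ are probability distributions. By Lemma 2.1, the same holds for $\sigma^{\rm doc}_{k+1}$ with $k$ part of the input.*

PROOF. Take a graph with $h$ vertices and at least one edge. Let $Q$ be its Laplacian plus $I/(100h)$. By duality,
$$\max_{y\ne0}\frac{\|y\|_1^2}{\|Q^{-1/2}y\|_2^2}=\max_{s\in\{\pm1\}^h}s^TQs=4\,\mathrm{maxcut}+\frac1{100}.$$
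Let $W=EQ^{-1/2}$, with $E$ from Lemma 4.1 for $p=2$ and $\eta=10^{-3}$. An estimate of $\Gamma(W)$ within a factor $1.01$ determines the maximum cut within a factor below $17/16$.

Next we show that $\Gamma(W\otimes V)=\Gamma(W)\Gamma(V)$. Applying the definition to columns and then to rows gives
$$\|WYV^T\|_{\rm tot}\ge\Gamma(W)\|YV^T\|_{\rm tot}\ge\Gamma(W)\Gamma(V)\|Y\|_{\rm tot}.$$
Equality holds when $Y$ is the outer product of the two minimizers. Thus a factor $C$ for $W^{\otimes j}$ yields a factor $C^{1/j}$ for $W$. This is below $1.01$ for a suitable constant $j$.

It remains to make the columns distributions. Scale a matrix $W$ with $n$ rows so that its entries lie in $[-1,1]$, and put $\gamma=\Gamma(W)/n\le1$. Add a zero column $W_0$. Let $W'$ have $2n$ rows and the columns $(\mathbf 1+W_c,\ \mathbf 1-W_c)/(2n)$, which are distributions.

For $y'=(y_0,y)$ with coordinate sum $s$,
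$$\|W'y'\|_1=\frac1n\sum_w\max(|s|,|(Wy)_w|)\ge\max(|s|,\gamma\|y\|_1).$$
Since $\|y'\|_1\le|s|+2\|y\|_1$, we get $\Gamma(W')\ge\gamma/3$. Taking a minimizer $y$ and choosing $y_0$ so that $s=0$ gives $\Gamma(W')\le\gamma$. So a constant factor for $W'$ gives one for $W$. $\square$

### 4.2 The total error

Reductions from operator norms to approximation in codimension one were introduced in [1, 17]. To reach the entrywise $L_1$ norm we embed both the rows and the columns in larger spaces. An approximation could then use the extra dimensions, and the proof shows that it gains nothing by doing so.

**THEOREM 4.3.** *Unless 3-SAT has a randomized subexponential time algorithm, no randomized polynomial time algorithm approximates $\sigma^{\rm tot}_{k+1}(A)$ within any constant factor, with $k$ part of the input. In particular, none finds a matrix of rank $k$ whose error is within a constant of optimal.*

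PROOF. Let $G\ne0$ have $h$ rows, and let $\nu=\|G\|_{2\to4}$. By duality, $\nu$ is the maximum of $\|G^Ty\|_2$ over $\|y\|_{4/3}\le1$. The largest squared Euclidean norm $\tau$ of a row of $G$ satisfies $0<\tau\le\nu^2$. So $Q=GG^T+\tau I$ is positive definite, and
$$\nu^2\le\max_{\|y\|_{4/3},\,\|z\|_{4/3}\le1}y^TQz\le2\nu^2.$$

Take $E$ from Lemma 4.1 with $p=4/3$ and $\eta=1$. Define
$$A=EQ^{-1}E^T,\qquad\beta=\max_{\|Ey\|_1,\,\|Ez\|_1\le1}y^TQz.$$
Then $\nu^2/4\le\beta\le2\nu^2$. It suffices to prove that $\sigma_h^{\rm tot}(A)=1/\beta$.

For the upper bound, let $y$ and $z$ attain $\beta$. The matrix $Q^{-1}-zy^T/\beta$ sends $Qz$ to zero. Hence $L=E(Q^{-1}-zy^T/\beta)E^T$ has rank less than $h$, and
$$\|A-L\|_{\rm tot}=\|Ez\|_1\|Ey\|_1/\beta\le1/\beta.$$

For the lower bound, let $L$ be any matrix of rank less than $h$, with column space $F$. The column space of $E$ has dimension $h$. By the Krein–Krasnoselskii–Milman lemma, some $z$ satisfies $\|Ez\|_1=\operatorname{dist}(Ez,F)=1$. By duality there is a $\phi\perp F$ with $\|\phi\|_\infty=1$ and $\phi^TEz=1$.

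Put $y=Q^{-1}E^T\phi$. Then $y^TQz=1$, which forces $\|Ey\|_1\ge1/\beta$. Therefore
$$\|A-L\|_{\rm tot}\ge\|(A-L)^T\phi\|_1=\|A^T\phi\|_1=\|Ey\|_1\ge1/\beta.\qquad\square$$

## 5. CONCLUSION AND FURTHER DIRECTIONS

The independence coefficient is the last of a sequence of $L_1$ singular values. These values are hard to approximate within any constant. Yet one can compute, in polynomial time, a single decomposition that matches each of them within $1+\varepsilon$ after polynomially more terms.

We do not know how much extra rank is needed. Our lower bounds exclude rank $k$, while our upper bound for the total error is about $k^3$. Is a constant factor possible in polynomial time with rank $k^{1+o(1)}$?

Our theorems concern the matrix given as input. When documents are short, their word frequencies are far in $L_1$ from their underlying term distributions. Can one compete, within a constant factor, with the best approximation of the underlying matrix when each document has only $\mathrm{poly}(k/\varepsilon)$ words?

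Finally, we have made no experiments. Program (1) is a rescaled form of robust PCA and is open to the same solvers. It gives a concrete way to study the remaining part of Sandler's question, namely whether an $L_1$ decomposition describes real text better than the SVD does.
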